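# EXACT BALANCE CONDITIONS AND OPTIMAL STATIC RATES FOR SELECTING THE MOST PROBABLE BEST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the input model of a simulation is uncertain, the most probable best is the solution most likely, under the posterior, to be within a tolerance δ of optimal. The known balance conditions for selecting it require δ = 0 and a finite support, and they maximize only a lower bound on the large deviation rate of false selection. We maximize the rate itself over static allocations, for every δ ≥ 0. We assume independent normal outputs with known variances, bounded above and away from zero, and we exclude ties. For a posterior that is uniform on B points, we give necessary and sufficient balance conditions of polynomial size. For unequal probabilities, the problem is NP-hard but has a fully polynomial approximation scheme. For an arbitrary posterior, we determine the limit of the optimal rate under increasingly fine discretization. When δ = 0, the B points are sampled from the posterior, and near ties have positive density, the optimal rate has a positive limit, whereas the rate of the earlier allocations is $O_P(1/B)$.

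## 1 INTRODUCTION

A simulator calibrated to finitely many observations can rank its solutions differently under input models that fit the data equally well. Ranking and selection (R&S) procedures respond to this input uncertainty by optimizing a risk measure (Wu et al. 2018), by making inference on the true optimum (Song and Nelson 2019), or by guarding against the worst input model (Fan et al. 2020).

Kim et al. (2021) propose to select the *most probable best* (MPB). They replace the posterior by B equally weighted points and, following Glynn and Juneja (2004), formulate an optimal computing budget allocation (OCBA) problem that maximizes the large deviation rate (LDR) of false selection. Their Theorem 2 gives balance conditions for maximizing a lower bound on this rate. They leave positive tolerances open.

The closest subsequent work is Kim et al. (2024). It allows unequal probabilities, replaces the pairwise rates of the earlier analysis by exact ones, and expresses the LDR through a knapsack problem. The exact OCBA problem is solved there numerically, while the balance conditions again concern a relaxation. Song and Kim (2025) study the related problem of collecting input data. For general pure-exploration problems with a strictly positive optimal allocation, Qin and You (2023) give optimality conditions with one multiplier for each way of being wrong. For the MPB there are exponentially many such ways, and the optimal allocation can have zeros.

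In this work, we solve the unrelaxed problem for k solutions and any tolerance δ ≥ 0, under the normal model of Section 2 and the no-tie assumption of Section 3.

- For B equally weighted points, Theorem 2 gives exact balance conditions with $O(k^2B)$ weights. Corollary 1 gives an equivalent convex program with $O(kB)$ variables and constraints.
- For unequal weights, Proposition 2 shows that the problem is NP-hard and that a fraction $1-\epsilon$ of the optimal rate is attainable in polynomially many operations.
- For an arbitrary posterior, Theorem 3 determines the optimal static rate along weakly convergent discretizations with vanishing weights and $o(n)$ points, where n is the budget.
- For δ = 0 and points sampled from a posterior with a positive density of near ties, Theorem 4 shows that the earlier allocations lose a factor of order at least B in rate.

Our tools are borrowed. Multiple-choice knapsack problems with small weights are known to be easy to evaluate (Pawlewicz 2026), and our exchange argument is of a kind familiar from discrete convexity (Murota 2006). We use the parity inequalities of Jeroslow (1975) and the two-state formulation of parity in Carr and Konjevod (2005). Our threshold plays the role of the auxiliary variable of Rockafellar and Uryasev (2000).

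Sections 2 and 3 present the model and the problem. Section 4 derives the OCBA formulation, and Section 5 solves it. Section 6 shows how to learn the solution. Section 7 treats general posteriors and compares the allocations.

## 2 PRELIMINARIES

The output of solution $i\in\{1,\dots,k\}$, $k\ge2$, at input parameter θ is $N(y_i(\theta),\lambda_i^2(\theta))$. All replications are independent, and smaller means are better. The functions $y$ and $\lambda$ are measurable, and $\lambda$ is known. We assume $0<\underline\lambda\le\lambda_i(\theta)\le\bar\lambda<\infty$ and put $\omega=\bar\lambda/\underline\lambda$.

Let π be the posterior of θ. Until Section 7, it places mass $p_b>0$ on $\theta_b$, $1\le b\le B$. Write $y_{ib}=y_i(\theta_b)$ and $y_b=(y_{ib})_i$, and likewise for other arrays. A static design runs a deterministic number $N_{ib}\ge1$ of replications at $(i,\theta_b)$, with total n, and produces sample means $\mu_{ib}$. For a nonnegative array, $|\cdot|$ is the sum of its entries.

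## 3 PROBLEM FORMULATION

Fix $\delta\ge0$. Call solution i *good* at $z\in\mathbb R^k$ if $z_i-\min_{h\ne i}z_h\le\delta$. The MPB is

$$i^*=\arg\max_i\ \pi\{\theta: i\text{ is good at }y(\theta)\}.$$

**Assumption 1** The MPB is unique, and π-almost surely $y_i(\theta)-\min_{h\ne i}y_h(\theta)\ne\delta$ for all i.

For δ = 0 and finite support, this is the assumption of Kim et al. (2021). We impose it throughout. False selection (FS) occurs when $i^*$ is not the unique maximizer of $\sum_bp_b\mathbf 1\{i\text{ is good at }\mu_b\}$. For each *competitor* $j\ne i^*$, define

$$s_j(z)=\mathbf 1\{j\text{ is good at }z\}+\mathbf 1\{i^*\text{ is not good at }z\}.$$

Then

$$FS=\bigcup_{j\ne i^*}\Big\{\sum_bp_bs_j(\mu_b)\ge1\Big\}.\tag{1}$$

To cover these events by convex sets, let

$$A_j=\{z:z_j\le\min_iz_i+\delta\},\qquad D_h=\{z:z_h=\min_iz_i,\ z_{i^*}\ge z_h+\delta\},\quad h\ne i^*.$$

Competitor j has 2k labeled *cells*, each a closed polyhedron with a level $\ell(C)$. The cell $\mathbb R^k$ has level 0, the cells $A_j$ and $D_h$ have level 1, and the cells $A_j\cap D_h$ have level 2. Two properties follow from the definitions.

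- (P1) Every z belongs to a cell of level $s_j(z)$.
- (P2) If $z\in C$, and $v_j$ is the smallest and $v_{i^*}$ the strictly largest coordinate of v, then $s_j(z+v)\ge\ell(C)$.

## 4 OPTIMAL COMPUTING BUDGET ALLOCATION

For an array $\alpha\ge0$, define

$$K_{ib}(z)=\frac{(z_i-y_{ib})^2}{2\lambda_{ib}^2},\qquad I_b(z)=\sum_i\alpha_{ib}K_{ib}(z),\qquad G_b(C)=\min_{z\in C}I_b(z).$$

Let $F_{jb}(\ell)$ be the smallest $G_b(C)$ among the level-ℓ cells of j. These functions are concave in α, and $0=F_{jb}(0)\le F_{jb}(1)\le F_{jb}(2)$.

They are also easy to compute. A cell of positive level consists of those z for which some real x satisfies $z_i-x\in E_i$ for all i. To obtain the intervals, start from $E_i=[0,\infty)$. If $A_j$ is involved, intersect $E_j$ with $[0,\delta]$. If $D_h$ is involved, set $E_h=\{0\}$ and $E_{i^*}=[\delta,\infty)$. Thus

$$G_b(C)=\min_x\sum_i\frac{\alpha_{ib}}{2\lambda_{ib}^2}\operatorname{dist}(y_{ib}-x,E_i)^2.\tag{2}$$

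The objective is convex and piecewise quadratic with at most 2k breakpoints, and it has a minimizer in $[\min_iy_{ib}-\delta,\max_iy_{ib}]$. Hence $G_b(C)$ is jointly continuous in $(y_b,\lambda_b,\alpha_b)$. Moreover, it is attained at a point satisfying

$$K_{ib}(z)\le R(\theta_b)\ \text{ for all } i,\qquad R(\theta):=\frac{(\max_iy_i(\theta)-\min_iy_i(\theta)+\delta)^2}{2\underline\lambda^2}.\tag{3}$$

Define

$$LDR_j(\alpha)=\min\Big\{\sum_bF_{jb}(\ell_b):\ell\in\{0,1,2\}^B,\ \sum_bp_b\ell_b\ge1\Big\},\qquad LDR(\alpha)=\min_{j\ne i^*}LDR_j(\alpha).\tag{4}$$

A *scenario* consists of a competitor, cells $C_b$ with $\sum_bp_b\ell(C_b)\ge1$, and points $z_b\in C_b$ satisfying (3). The function $LDR(\alpha)$ is the minimum of $\sum_{i,b}\alpha_{ib}K_{ib}(z_b)$ over the compact set of scenarios. It is therefore continuous, concave, nondecreasing and positively homogeneous.

By Assumption 1, $s_j$ is constant near $y_b$. So (P1) and (P2) show that, when all entries of $\alpha_b$ are positive,

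$$F_{jb}(\ell)>0\iff\ell>s_j(y_b).\tag{5}$$

Since $\sum_bp_bs_j(y_b)<1$, every strictly positive α has $LDR(\alpha)>0$.

For δ = 0, the limit in the next theorem is due to Kim et al. (2024). The finite-budget bounds will allow B to grow with n. They hold for any designated $i^*$ and do not use Assumption 1.

**Theorem 1** Every static design N satisfies, with $L=LDR(N)$,

$$L-(B+1)\log(2k)\le-\log\mathrm P(FS)\le\big(\sqrt L+\sqrt{2kB}\big)^2+\frac{kB}{2}\log\frac{7\omega^2n}{B}.$$

In particular, for a fixed problem, $N/n\to\alpha$ implies $-n^{-1}\log\mathrm P(FS)\to LDR(\alpha)$.

*Proof.* Put $\sigma_{ib}=\lambda_{ib}/\sqrt{N_{ib}}$, so that $\xi_{ib}=(\mu_{ib}-y_{ib})/\sigma_{ib}$ are independent standard normals. By (1) and (P1), FS is covered by at most $(k-1)(2k)^B$ products of cells. In the ξ coordinates, each product is closed, convex and at distance at least $\sqrt{2L}$ from the origin. A separating half-space bounds its probability by $e^{-L}$. This proves the first inequality.

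For the second, take a minimizing scenario, with competitor j and points $z_b$. Let $\sigma_b=\min_i\sigma_{ib}$. Consider the box on which $(\mu_{ib}-z_{ib})/\sigma_b$ lies in $(-1,0)$ for $i=j$, in $(1,2)$ for $i=i^*$, and in $(0,1)$ otherwise. By (P2), this box is contained in FS. On it, $\|\xi\|_2\le\sqrt{2L}+2\sqrt{kB}$, so the density of ξ is at least $7^{-kB/2}\exp\{-(\sqrt L+\sqrt{2kB})^2\}$. By the arithmetic–geometric mean inequality, its volume in the ξ coordinates is

$$\prod_{i,b}\frac{\sigma_b}{\sigma_{ib}}\ge\prod_b(\omega^2|N_b|)^{-k/2}\ge(\omega^2n/B)^{-kB/2}.$$

Multiplying the two bounds completes the proof. ∎

The OCBA problem is therefore

$$LDR^*=\max\{LDR(\alpha):\alpha\ge0,\ |\alpha|=1\}.\tag{6}$$

## 5 EXACT SOLUTION TO OCBA FORMULATION

Suppose first that $p_b=1/B$ and $B\ge2$. Fix α and a competitor j. Let $f_j(r)$ be the minimum of $\sum_bF_{jb}(\ell_b)$ over level vectors with $|\ell|=r$. Since $F_{jb}$ is nondecreasing, $LDR_j(\alpha)=f_j(B)$.

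We attach a price τ to the constraint $|\ell|=B$ but retain its parity:

$$\Phi_j(\alpha,\tau)=\min\Big\{\sum_b\big[F_{jb}(\ell_b)-\tau(\ell_b-1)\big]:\#\{b:\ell_b\ne1\}\text{ is even}\Big\}.$$

Define the following quantities, all determined by α:

$$\tau_j=\tfrac12\big(f_j(B)-f_j(B-2)\big),\qquad u_{jb}=\min\{\tau_j,\,F_{jb}(2)-\tau_j\},$$

$$m_{jb}=\min\{u_{jb},F_{jb}(1)\},\qquad T_j=\{b:u_{jb}<F_{jb}(1)\}.$$

Let $\gamma_j=\min_b|u_{jb}-F_{jb}(1)|$ if $T_j$ has odd size, and $\gamma_j=0$ otherwise.

**Proposition 1** For equal weights and $B\ge2$,

$$LDR_j(\alpha)=\max_\tau\Phi_j(\alpha,\tau)=\sum_bm_{jb}+\gamma_j.\tag{7}$$

Given the values $F_{jb}$, these quantities and a minimizing level vector can be computed in $O(B\log B)$ operations.

*Proof.* Suppose $|\ell'|\ge|\ell|+2$. Then $\ell'-\ell$ has one coordinate equal to 2 or two coordinates equal to 1. Exchanging these coordinates between ℓ and ℓ′ preserves the sum of their costs, raises $|\ell|$ by two, and lowers $|\ell'|$ by two.

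Apply this to optimal vectors with totals $r-2$ and $r+2$. It gives $2f_j(r)\le f_j(r-2)+f_j(r+2)$. Hence

$$f_j(r)\ge f_j(B)+\tau_j(r-B)\qquad\text{for all }r\equiv B\pmod2.$$

The number of coordinates different from 1 has the parity of $|\ell|-B$. Thus $\Phi_j(\alpha,\tau)=\min_{r\equiv B}\{f_j(r)-\tau(r-B)\}$. This is at most $f_j(B)$, with equality at $\tau_j$.

At $\tau_j$, choosing a level other than 1 at b costs $u_{jb}$ at best. Without the parity constraint, the minimum is therefore $\sum_bm_{jb}$, attained with $\{b:\ell_b\ne1\}=T_j$. If $T_j$ is odd, the cheapest repair switches one coordinate and costs $\gamma_j$. This proves (7).

Finally, apply the exchange to optimal vectors with totals r and $r+2$. Both resulting vectors must be optimal. So any optimum for r becomes an optimum for $r+2$ by the cheapest move that raises one coordinate by two or two coordinates by one. Start from an optimum for the total 0 or 1, according to the parity of B, and keep the available increments in two heaps. ∎

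The parity term cannot be dropped. If $B=3$ and $F_{jb}(1)=F_{jb}(2)=1$ for all b, then $LDR_j=2$, while the best Lagrangian bound without parity is 3/2.

We now introduce the weights that appear in the balance conditions. For each b, let $q_{jb}$ be a probability vector on the cells of j, with mass $q_{jb}^\ell$ on level ℓ. Call $q_j=(q_{jb})_b$ *admissible* if

$$\sum_bq_{jb}^0=\sum_bq_{jb}^2,\qquad X(q_j,T):=\sum_{b\in T}q_{jb}^1+\sum_{b\notin T}(1-q_{jb}^1)\ge1\ \text{ for all }T\text{ of odd size}.$$

Only one set T needs checking. The minimizing set is $\{b:q_{jb}^1<1/2\}$ if this has odd size. Otherwise, switch the membership of an index whose $q_{jb}^1$ is closest to 1/2.

Let $\chi_{jb}(\ell)=1$ if either $b\in T_j$ and $\ell=1$, or $b\notin T_j$ and $\ell\ne1$. Let it be zero otherwise. The *balance thresholds* are

$$t_{jb}(\ell)=m_{jb}+\tau_j(\ell-1)+\gamma_j\chi_{jb}(\ell).$$

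**Theorem 2** (Exact balance conditions for (6)) Let $p_b=1/B$, $B\ge2$ and $\delta\ge0$. An allocation α is optimal for (6) if and only if there are a probability vector ρ on the competitors, admissible weights $q_j$, and points $z_{jb}(C)\in C$ satisfying the following.

- (Competitor balance) If $\rho_j>0$, then $LDR_j(\alpha)=LDR(\alpha)$.
- (Threshold balance) If $\rho_jq_{jb}(C)>0$, then $I_b(z_{jb}(C))=t_{jb}(\ell(C))$.
- (Parity balance) If $\rho_j\gamma_j>0$, then $X(q_j,T_j)=1$.
- (Global balance) If $\alpha_{ib}>0$, then $(i,b)$ maximizes
$$J_{ib}:=\sum_{j\ne i^*}\rho_j\sum_Cq_{jb}(C)K_{ib}(z_{jb}(C)).$$

*Proof.* We have $F_{jb}(\ell)-\tau_j(\ell-1)\ge m_{jb}$. When $\chi_{jb}(\ell)=1$, the left side exceeds $m_{jb}$ by at least $|u_{jb}-F_{jb}(1)|\ge\gamma_j$. Hence $F_{jb}(\ell)\ge t_{jb}(\ell)$. For any admissible weights and any points in the cells, (7) now gives

$$\sum_{b,C}q_{jb}(C)I_b(z_{jb}(C))\ \ge\ \sum_bm_{jb}+\gamma_jX(q_j,T_j)\ \ge\ LDR_j(\alpha).\tag{8}$$

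The terms in $\tau_j$ cancel because $\sum_bq_{jb}^0=\sum_bq_{jb}^2$. The second inequality uses that $T_j$ is odd whenever $\gamma_j>0$. Consequently, every allocation α satisfies

$$LDR(\alpha)\le\sum_j\rho_jLDR_j(\alpha)\le\sum_{i,b}\alpha_{ib}J_{ib}\le\max_{i,b}J_{ib}.\tag{9}$$

The first inequality in (9) is an equality exactly under competitor balance. By (8), the second is an equality exactly under threshold and parity balance. The third is an equality exactly under global balance.

Once ρ, q and z are fixed, the right side of (9) bounds the rate of every allocation. The four conditions therefore imply optimality.

For necessity, it suffices to find ρ, q and z with $\max J_{ib}\le LDR^*$, since (9) is then tight at every optimum. Consider the scenarios whose levels sum to exactly B, which suffice to attain (4). Apply the minimax theorem to the simplex and the compact convex hull of their arrays $(K_{ib}(z_b))$. It gives a finitely supported random scenario with $\mathrm E[K_{ib}(z_b)]\le LDR^*$ for all $(i,b)$.

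Let $\rho_j$ be the probability that its competitor is j, and put

$$q_{jb}(C)=\mathrm P(C_b=C\mid j),\qquad z_{jb}(C)=\mathrm E[z_b\mid j,\ C_b=C].$$

On events of probability zero, make any feasible choice. The points belong to their cells by convexity, and Jensen's inequality gives $J_{ib}\le LDR^*$.

Each of these scenarios has equally many levels 0 and 2. Its set $\{b:\ell(C_b)\ne1\}$ is thus even, and differs from every odd T in at least one index. Taking conditional expectations shows that $q_j$ is admissible. ∎

The same dual form removes the exponential enumeration from (6).

**Corollary 1** For equal weights and $B\ge2$, (6) is equivalent to the following convex program with $O(kB)$ variables and constraints. Maximize t over allocations α and real variables $t,\tau_j,e_{jb},o_{jb}$, subject to $e_{j0}=0$, $t\le e_{jB}$ and, for $1\le b\le B$,

$$e_{jb}\le\min\{e_{j,b-1}+F_{jb}(1),\ o_{j,b-1}+u_{jb}\},\qquad o_{jb}\le\min\{o_{j,b-1}+F_{jb}(1),\ e_{j,b-1}+u_{jb}\}.$$

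Here $u_{jb}$ abbreviates $\min\{\tau_j,F_{jb}(2)-\tau_j\}$.

*Proof.* All right sides are concave. The constraints are the shortest-path recursion whose state records whether an even or odd number of levels so far differ from 1. As $o_{j0}$ is unrestricted, the largest feasible $e_{jB}$ is $\Phi_j(\alpha,\tau_j)$. Apply (7). ∎

To illustrate the solution, let $k=2$, $\delta=0$ and $i^*=1$. List the parameters at which solution 1 is best in increasing order of $H_b=2(\lambda_{1b}+\lambda_{2b})^2/(y_{2b}-y_{1b})^2$. At such a parameter, the smallest budget that gives $F_{2b}(1)=F_{2b}(2)=g_b$ is $H_bg_b$. Elsewhere $g_b=0$. The LDR is the sum of all but the $\lfloor B/2\rfloor$ largest $g_b$.

By rearrangement, we may take g nonincreasing. Rate and budget are then both linear in g, so an optimum is constant on an initial segment and zero afterwards. Thus

$$LDR^*=\max_r\frac{r-\lfloor B/2\rfloor}{H_1+\cdots+H_r}.$$

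The optimum may abandon the hardest parameters. The earlier balance conditions equalize $g_b$ over the whole list, and so spend the most on those same parameters.

We next allow unequal weights. For $k=2$, problem (6) contains the least-core problem for weighted majority games. Elkind et al. (2009) prove hardness and give an approximation scheme for the least core of weighted voting games, and part (i) below adapts their reduction. Part (ii) uses the method of Garg and Könemann (2007).

**Proposition 2** For general weights $p_b$:

(i) Computing $LDR^*$ is NP-hard, even for $k=2$, $\delta=0$ and rational data.

(ii) For every $\delta\ge0$ and $\epsilon\in(0,1)$, an allocation with rate at least $(1-\epsilon)LDR^*$ can be found in a number of arithmetic operations polynomial in k, B and $1/\epsilon$.

*Proof.* (i) Normalize the positive integers of a PARTITION instance to obtain p. Take $y_b=(0,1)$ and unit variances. Then $LDR(\alpha)=\min\{\sum_{b\in S}g_b:\sum_{b\in S}p_b\ge1/2\}$, where $g_b\le|\alpha_b|/8$, with equality when $\alpha_{1b}=\alpha_{2b}$. If a partition exists, one of its two sides shows that $LDR^*\le1/16$. Otherwise, $\alpha_{ib}=p_b/2$ has rate greater than 1/16.

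(ii) Put $\eta=\epsilon/3$. Given a positive array w, we first find a scenario of cost at most $(1+\eta)LDR(w)$. For each j, try each positive value c among the $F_{jb}(\ell)$. Discard options costing more than c, and round the other costs down to multiples of $\eta c/B$. There are at most $B^2/\eta+1$ rounded totals. Dynamic programming finds the largest $\sum_bp_b\ell_b$ for each total, and thus solves the rounded version of (4). When c is the largest cost used by an optimum, the error is at most $\eta c\le\eta LDR_j(w)$. Keep the cheapest scenario found.

Start with $w^0=\mathbf 1$. At step r, let $K^r$ be the array $(K_{ib}(z_b))$ of the scenario found for $w^r$, and set

$$c_r=1/\max_{i,b}K_{ib}^r,\qquad w_{ib}^{r+1}=w_{ib}^r(1+\eta c_rK_{ib}^r).$$

After Q steps, let $S=\sum_{r<Q}c_r$ and $v=\max_{r<Q}\langle w^r,K^r\rangle/|w^r|$. For an optimum $\alpha^*$ of (6),

$$\log(kB)+\eta vS\ \ge\ \log|w^Q|\ \ge\ \sum_{i,b}\alpha_{ib}^*\log w_{ib}^Q\ \ge\ S\log(1+\eta)\,LDR^*.$$

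The last inequality uses $\log(1+\eta x)\ge x\log(1+\eta)$ on $[0,1]$ and $\langle\alpha^*,K^r\rangle\ge LDR^*$.

Each step multiplies some entry by $1+\eta$. Hence $Q=O(kB\eta^{-2}\log(kB))$ steps ensure $\log(kB)\le\eta\log|w^Q|$, and then $v\ge(1-\eta)(1-\eta/2)LDR^*$. The normalized iterate attaining v has rate at least $v/(1+\eta)\ge(1-\epsilon)LDR^*$. ∎

## 6 SEQUENTIAL LEARNING PROCEDURE

The optimum depends on the unknown means. Once (6) can be solved efficiently, it can be learned by the standard combination of tracking and forced exploration (Garivier and Kaufmann 2016).

**Algorithm 1** Tracking the Exact Optimum

1. Run one replication at every pair. Repeat Steps 2 and 3 for $r=2,3,\dots$.
2. Replace y by the sample means. Use Proposition 2 to find $\alpha^r$ attaining a fraction $1-1/r$ of the plug-in optimum. If the plug-in problem violates Assumption 1, use equal allocation.
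3. Run $1+\lfloor r\alpha_{ib}^r\rfloor$ replications at each pair $(i,\theta_b)$.

**Proposition 3** Let $N^n$ be the array of sample sizes after n replications of Algorithm 1. Then $LDR(N^n/n)\to LDR^*$ almost surely.

*Proof.* Every pair is sampled infinitely often, so $\mu\to y$ almost surely. Eventually the plug-in problem satisfies Assumption 1 with the same $i^*$. By the continuity following (2), its objective converges uniformly on the simplex. Thus $LDR(\alpha^r)\to LDR^*$.

Throughout stage $r+1$, we have $n=r^2/2+O(r)$. Monotonicity, concavity and homogeneity give $n\,LDR^*\ge LDR(N^n)\ge\sum_{s=2}^rs\,LDR(\alpha^s)$. Divide by n. ∎

Proposition 3 concerns sampling ratios. Such convergence does not determine the false-selection exponent of an adaptive procedure (Li and Wan 2026), and we make no claim about that exponent.

## 7 ANALYSIS FOR GENERAL POSTERIORS

Now let π be any posterior satisfying Assumption 1, with k fixed. Cells and false selection refer to its own MPB, $i^*$. All quantities depend on θ only through $(y(\theta),\lambda(\theta))$, so we identify θ with this vector. Weak convergence is understood in this space.

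Write $F_j(\ell;\theta,a)$ for $F_{jb}(\ell)$ when $\theta_b=\theta$ and $\alpha_b=a$. For $\tau\ge0$, put

$$m_j(\theta,a,\tau)=\min\{\tau,\ F_j(1;\theta,a),\ F_j(2;\theta,a)-\tau\}.$$

This function is continuous, is concave in $(a,\tau)$, and lies in $[-\tau,\tau]$. For a probability measure ν, define

$$V(\nu)=\sup\Big\{\min_{j\ne i^*}\int m_j(\theta,a(\theta),\tau_j)\,d\nu:\ \tau_j\ge0,\ a(\cdot)\ge0\text{ measurable},\ \int|a|\,d\nu\le1\Big\}.$$

For a probability vector ρ on the competitors and a price $\kappa>0$, define the single-parameter problem

$$\psi(\theta;\tau,\rho,\kappa)=\max_{a\ge0}\Big\{\sum_j\rho_jm_j(\theta,a,\tau_j)-\kappa|a|\Big\}.$$

**Theorem 3** We have $0<V(\pi)<\infty$ and

$$V(\pi)=\sup_{\tau\ge0}\ \inf_{\rho,\ \kappa>0}\Big\{\kappa+\int\psi(\theta;\tau,\rho,\kappa)\,d\pi\Big\}.\tag{10}$$

Let $\nu_n$ be deterministic discretizations on $B_n$ points that converge weakly to π and whose largest weight tends to zero. Then $LDR^*(\nu_n)\to V(\pi)$. If also $B_n=o(n)$, then

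$$\lim_{n\to\infty}\ \max_{N:\,|N|=n}\ -\frac1n\log\mathrm P(FS)=V(\pi),$$

where the maximum is over static designs on the points of $\nu_n$.

For i.i.d. posterior draws with $B_n\to\infty$, the theorem applies to almost every sequence of draws. In that case $\mathrm P(FS)$ is conditional on the draws.

*Proof. Step 1: bounded thresholds.* Choose M with $\pi(R<M)>3/4$. Since $\{R<M\}$ is open, $\nu(R<M)\ge3/4$ holds for $\nu=\pi$ and for $\nu=\nu_n$ with n large. Use $m_j\le M|a|-\tau_j$ on this set and $m_j\le\tau_j$ outside it. Every feasible a then satisfies

$$\int m_j\,d\nu\le M-\tau_j/2.\tag{11}$$

The integral vanishes at $\tau_j=0$. So $V(\nu)\le M$, and we may restrict each $\tau_j$ to $[0,2M]$.

*Step 2: duality.* Fix τ, and let v be the supremum over a in the definition of $V(\nu)$. By the definition of ψ, $v\le\kappa+\int\psi\,d\nu$ for all ρ and κ.

Conversely, consider the points $(x,c)$ such that some integrable $a\ge0$ has $x_j\le\int m_j\,d\nu$ for all j and $c\ge\int|a|\,d\nu$. They form a convex set disjoint from $\{x_j>v\text{ for all }j,\ c<1\}$. Separation gives a nonzero $(\rho,\kappa)\ge0$ with

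$$\kappa+\int\Big(\sum_j\rho_jm_j-\kappa|a|\Big)d\nu\le v|\rho|\qquad\text{for every integrable }a\ge0.$$

Taking $a=0$ rules out $\rho=0$, so we normalize $|\rho|=1$. Replacing κ by $\kappa+\epsilon$ increases the left side by at most ε. Now choose $a(\theta)$ to attain $\psi(\theta;\tau,\rho,\kappa+\epsilon)$. A measurable choice exists because the objective is continuous and its maximizers satisfy $|a|\le2\max_j\tau_j/(\kappa+\epsilon)$. Letting $\epsilon\downarrow0$ shows that v equals the infimum. This proves (10) for every ν.

*Step 3: continuity.* For $\tau\in[0,2M]^{k-1}$, we have $|\psi|\le2M$. So any $\kappa>4M+1$ is worse than $\kappa=1$. Since ψ is nonincreasing in κ, imposing $\kappa\ge\epsilon$ with $\epsilon<1$ changes the infimum by at most ε.

On the remaining compact set of $(\tau,\rho,\kappa)$, the function ψ is bounded and jointly continuous in all its arguments. Weak convergence therefore gives $\int\psi\,d\nu_n\to\int\psi\,d\pi$ uniformly on this set. Hence $V(\nu_n)\to V(\pi)$.

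*Step 4: rounding.* For $\nu=\nu_n$ with n large and an allocation α, let

$$\phi_j(\tau)=\sum_b\min_\ell\{F_{jb}(\ell)-\tau p_b(\ell-1)\}=\sum_bp_b\,m_j(\theta_b,\alpha_b/p_b,\tau).$$

Then $V(\nu)=\max_\alpha\min_j\max_{\tau\ge0}\phi_j(\tau)$. This remains true if points repeat, because averaging $\alpha_b/p_b$ over repeats, with weights $p_b$, cannot decrease $\phi_j$. Also, $\phi_j(\tau)\le LDR_j(\alpha)$ for every $\tau\ge0$.

As in (11), $\phi_j$ has a maximizer $\tau\in[0,2M]$. Let $\ell_b^-$ and $\ell_b^+$ be the smallest and largest minimizing levels at this τ. The one-sided derivatives give $\sum_bp_b\ell_b^-\le1\le\sum_bp_b\ell_b^+$. (At $\tau=0$, the first inequality holds because $\ell^-=0$.)

Change $\ell^-$ into $\ell^+$ one coordinate at a time. Some vector ℓ along the way satisfies $1\le\sum_bp_b\ell_b\le1+2\max_bp_b$. It is feasible in (4), with cost $\phi_j(\tau)+\tau(\sum_bp_b\ell_b-1)$. Therefore

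$$V(\nu_n)\le LDR^*(\nu_n)\le V(\nu_n)+4M\max_bp_b,$$

and $LDR^*(\nu_n)\to V(\pi)$.

*Step 5: positivity and the exponent.* Take $a\equiv\mathbf 1/k$. By (5), $m_j/\tau\to1-s_j(y(\theta))$ almost surely as $\tau\downarrow0$. The limit has positive expectation because $i^*$ is the unique MPB. Bounded convergence gives $V(\pi)>0$.

Finally, if $B_n=o(n)$, Theorem 1 gives $-n^{-1}\log\mathrm P(FS)=LDR(N/n)+o(1)$ uniformly in N. The right side is at most $LDR^*(\nu_n)+o(1)$. This bound is attained up to $o(1)$ by any design with $N_{ib}\ge1+\lfloor(n-kB_n)\alpha_{ib}^*\rfloor$, where $\alpha^*$ solves (6) for $\nu_n$. ∎

We close by comparing the exact optimum with the earlier allocations. Let $\delta=0$, and give equal weights to B i.i.d. draws from π. Let $i^b$ be the best solution at $\theta_b$, and put

$$\Theta^*=\{b:i^b=i^*\},\qquad d_j=\#\Theta^*-\#\{b:i^b=j\}.$$

The balance weights of Kim et al. (2021) are $W_{ib}=\min\{\min_{j\ne i^*}d_j,\ d_i/2\}$ for $b\in\Theta^*$ and $W_{ib}=d_i$ otherwise. Their allocation maximizes

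$$\min\{W_{ib}\Lambda_{ib}(\alpha):i\ne i^*,\ i\ne i^b\},\tag{12}$$

where $\Lambda_{ib}=G_b(\{z:z_i\le z_{i^b}\})$. Problem (18) of Kim et al. (2024) uses $\max\{W_{ib},1\}$ and $\Lambda_{ib}=G_b(A_i)$ instead. Let $\alpha^{\rm rel}$ be any maximizer of (12), with either choice of weights and either choice of Λ. Write $\Delta(\theta)=\min_{j\ne i^*}y_j(\theta)-y_{i^*}(\theta)$.

**Theorem 4** In this setting, suppose there is $c>0$ such that $\pi(0<\Delta\le\epsilon)\ge c\epsilon$ for all small $\epsilon>0$. As $B\to\infty$,

$$LDR^*\to V(\pi)>0\ \text{ almost surely},\qquad LDR(\alpha^{\rm rel})=O_P(1/B).$$

The hypothesis holds, for instance, if a scalar input parameter has a density bounded away from zero on an interval where Δ is Lipschitz and changes sign.

*Proof.* The first assertion follows from Theorem 3. By the strong law, there is $c_1>0$ such that, almost surely for large B, all weights lie in $[c_1B,B]$. Let $t>0$ be the optimal value of (12), and fix a competitor j.

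For $b\notin\Theta^*$, we have $F_{jb}(1)=0$. For $b\in\Theta^*$, we have $F_{jb}(1)=\min_{i\ne i^*}\Lambda_{ib}$. Indeed, the level-1 cells and the sets defining either version of Λ have the same union, $\{z:\min_{i\ne i^*}z_i\le z_{i^*}\}$.

At every $b\in\Theta^*$, some term of (12) equals t. Otherwise we could scale $\alpha_b^{\rm rel}$ down slightly and renormalize, increasing the minimum. Hence $t/B\le F_{jb}(1)\le t/(c_1B)$ on $\Theta^*$. Taking every level equal to 1 in (4) gives

$$LDR(\alpha^{\rm rel})\le\frac t{c_1}\le\frac B{c_1}\min_{b\in\Theta^*}F_{jb}(1)\le\frac{B}{2c_1\underline\lambda^2}\min_{b\in\Theta^*}\Delta(\theta_b)^2.$$

The last inequality follows by lowering the second-best mean by $\Delta(\theta_b)$. For fixed $x>0$ and large B, the probability that $\min_{b\in\Theta^*}\Delta(\theta_b)>x/B$ is at most $(1-cx/B)^B\le e^{-cx}$. ∎

As an example, take $k=2$, $\delta=0$, unit variances, and $\Delta=y_2-y_1$ uniform on $[-1,3]$. An even split of a is best, and it gives $m_2=\min\{|a|(\Delta^+)^2/8,\ 2\tau\}-\tau$. For fixed τ, the best design fills the largest gaps first, using $|a|=16\tau/\Delta^2$ above a cutoff x and zero below it. Thus

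$$V(\pi)=\max_{0<x<1}\frac{3x(1-x)}{8(3-x)}=\frac38\big(5-2\sqrt6\big),$$

attained at $x=3-\sqrt6$. Under equal allocation, the cheapest false selection reverses the gaps in $(0,1)$, at limiting cost $\frac14\int_0^1x^2/8\,dx$. The three limiting rates are as follows.

| Allocation | Rate as $B\to\infty$ |
|---|---|
| Exact balance conditions (Theorem 2) | $\frac38(5-2\sqrt6)\approx0.0379$ |
| Equal allocation | $1/96\approx0.0104$ |
| Relaxed allocations (12) | $0$ |
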